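# ACCELERATING PLANAR ORNSTEIN-UHLENBECK DIFFUSION AT LINEAR RATE WITH A SINGLE DRIFT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give one explicit weighted divergence free vector field $u$ in the plane such that the spectral gap of the Ornstein-Uhlenbeck diffusion with additional drift $cu$ is asymptotic to a positive multiple of $c$ as $c\to\infty$. The field is smooth except at the origin and lies in $L^p$ of the Gaussian measure for all $p<2$. The slope is determined by the zeros of the Laplace transform of a travel time. For every smaller slope, convergence to equilibrium holds with a prefactor independent of large $c$, and with such a prefactor the linear order is optimal. Slowing the flow down on suitable flow lines makes the slope arbitrarily large. Consequently, for $1\le p<2$, the best spectral gap among smooth compactly supported drifts grows faster than linearly in their $L^p$ norm.

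## 1. Introduction

Let $\varphi$ be a probability density proportional to $e^{-V}$ and let $u$ be a vector field with $\operatorname{div}(\varphi u)=0$. The diffusion
$$dX(t)=-\nabla V(X(t))\,dt+u(X(t))\,dt+\sqrt2\,dB(t)$$
then preserves $\varphi$. In Monte Carlo sampling one wants to choose $u$ so that the semigroup, acting on square integrable functions of mean zero, satisfies
$$\|P^u_t\|\le Ke^{-\rho t},\qquad t\ge0,\tag{1}$$
with large $\rho$ and moderate $K$. Any such $\rho$ is a lower bound for the spectral gap $\rho_u$.

Hwang, Hwang-Ma and Sheu showed in [12] that $\rho_u\ge\rho_0$. By their paper [11], linear drifts gain nothing for the standard Gaussian. Constantin, Kiselev, Ryzhik and Zlatoš [3] and Franke, Hwang, Pai and Sheu [9] showed that the effect of $cu$ for large $c$ is governed by the $H^1$-eigenfunctions of $u\cdot\nabla$. In the plane, the stream function of a field of finite energy provides such an eigenfunction, and $\rho_{cu}$ stays bounded (see [8, Section 3.3]).

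Planar constructions have therefore used sequences of increasingly complicated fields. Following work on compact surfaces [10], Damak, Franke and Yaakoubi [4] proved that for the planar Ornstein-Uhlenbeck process there are fields $u_n$ with $\rho_{u_n}\to\infty$. Their theorem controls neither the size of $u_n$ nor the constant $K$. Feng, Li, Liu and Xu [8] constructed accelerating sequences of finite energy for more general confining potentials. Quantitative results are known on the torus. There the steady cellular flows of Iyer and Zhou [13] give the rate $M^{2/5}$ at speed $M$, and the time-dependent mixing flows of Christie, Feng, Iyer and Novikov [2] give $M/\log^2M$.

We show that the sequence in [4] can be replaced by the multiples of one steady field whose energy just fails to be finite, and we find the exact asymptotics of the gap. Almost all flow lines of this field are loops which leave the origin and return to it in bounded time. The origin is conformally the end of an infinite cylinder, in which even weak noise makes a particle forget its flow line. For large $c$ the motion therefore behaves like a renewal process, whose spectrum is given by the zeros of a Laplace transform. By changing the speed on each loop, we can bring this transform close to that of Dickman's function, which has no zeros.

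The nearest analogue of our limit theorem is the result of Dyatlov and Zworski [5] that the eigenvalues of a weakly diffused Anosov flow converge to its resonances. Anosov flows do not exist in dimension two, but we borrow from that theory the use of an escape function. Proposition 4 uses a test function of the kind employed for kinetic Poincaré inequalities (see [1]).

### 1.1. Formal definitions

From now on $\varphi(z)=\frac1{2\pi}e^{-|z|^2/2}$ on $\mathbb R^2$ and $d\gamma=\varphi\,dz$. We write $\|\cdot\|$ for the norm of the complex space $L^2(\gamma)$, and $L^2_0$ for its subspace of mean-zero functions. Operator norms are taken on $L^2_0$. The generator and its spectral gap are
$$A_u=\Delta-z\cdot\nabla+u\cdot\nabla,\qquad \rho_u=-\sup\{\operatorname{Re}\lambda:\ \lambda\in\operatorname{sp}(A_u)\setminus\{0\}\}.$$
Let $(r,\theta)$ be polar coordinates, let $\nabla^\perp=(\partial_2,-\partial_1)$, and put
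$$\ell=\big(\log(e+r^{-2})\big)^{1/4},\qquad k=(8+r^2)^3\,\ell\,\varphi .$$
A *profile* is a smooth function $S:\mathbb R\to(0,\infty)$ equal to $1$ outside a compact set. The basic example is $S\equiv1$. A profile defines the field
$$u=\frac{S(k\cos\theta)}{\varphi}\,\nabla^\perp(k\cos\theta).\tag{2}$$
It is smooth away from the origin and satisfies $\operatorname{div}(\varphi u)=0$. Since $|u|\le C(\ell/r+r^7)$, it belongs to $L^p(\gamma)$ for every $p<2$. The diffusion with drift $cu$ never hits the origin (Proposition 3).

Almost every trajectory of $\dot z=u(z)$ does reach the origin, after a bounded time $\tau(z)$ (Section 2). We define
$$Z(\lambda)=\int e^{\lambda\tau}\,d\gamma,\qquad \rho_*(S)=\inf\{\operatorname{Re}\lambda:\ Z(\lambda)=0\}.$$

### 1.2. Main results

**Theorem 1.1.** *For every profile $S$ one has $0<\rho_*(S)<\infty$, and the field (2) satisfies*
$$\lim_{c\to\infty}\frac{\rho_{cu}}{c}=\rho_*(S).$$
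*Moreover, for every $\rho\in(0,\rho_*(S))$ there are $K$ and $c_0$ such that*
$$\|P_t^{cu}\|\le Ke^{-\rho ct}\qquad\text{for all }c\ge c_0,\ t\ge0 .$$

**Theorem 1.2.** *For every $R>0$ there is a profile $S\le1$ with $\rho_*(S)>R$.*

The singularity can be removed if the field is allowed to depend on the amplitude.

**Corollary 1.3.** *Let $1\le p<2$ and $R>0$. There are $K$ and $M_0$ such that for every $M\ge M_0$ some smooth compactly supported field $v$ satisfies*
$$\operatorname{div}(\varphi v)=0,\qquad \|v\|_{L^p(\gamma)}\le M,\qquad \|P^v_t\|\le Ke^{-RMt}\quad(t\ge0).$$
*In particular, there are such fields $v_n$ with $\rho_{v_n}/(1+\|v_n\|_{L^p(\gamma)})\to\infty$.*

**Remark 1.** For bounded $K$ the linear order cannot be improved; compare [15]. Fix a real odd $w\in C_c^\infty(\mathbb R^2\setminus\{0\})$ with $\|w\|=1$. For any drift $v\in L^1(\gamma)$ whose diffusion preserves $\gamma$,
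$$\|P^v_tw-w\|_{L^1(\gamma)}\le t\|A_vw\|_{L^1(\gamma)}\le Ct(1+\|v\|_{L^1(\gamma)}).$$
Pairing with $w$ gives $\|P_t^v\|\ge1-Ct(1+\|v\|_{L^1(\gamma)})$. So (1) forces $\rho\le C(1+\|v\|_{L^1(\gamma)})\log(2K)$.

Thus $K$ must grow with $R$ in Corollary 1.3; see [6] for other processes whose gap exceeds the inverse relaxation time. We do not determine how much faster than linearly the best gap grows.

## 2. Construction of the flow lines

This section is deterministic. We straighten the flow lines, estimate the travel times, and study the zeros of $Z$. Throughout the paper, $\chi$ is a smooth non-increasing function equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Positive constants $C,\kappa$ may depend on $S$.

Put $s=-\log r$ and $m=r^2\varphi$. For radial functions a prime denotes $d/ds$. Then $d\gamma=m\,ds\,d\theta$, and
$$\nabla f\cdot\nabla v\,d\gamma=\varphi\,(f_sv_s+f_\theta v_\theta)\,ds\,d\theta,\qquad m\,u\cdot\nabla=S\,(k\sin\theta\,\partial_s+k'\cos\theta\,\partial_\theta).\tag{3}$$
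We have
$$\frac{k'}k=r^2\,\frac{2+r^2}{8+r^2}+\frac{\ell'}\ell\ge\frac{r^2}4,$$
so $k$ increases with $s$ from $0$ to $\infty$. For $s\ge0$,
$$k\asymp(1+s)^{1/4},\qquad k'\asymp(1+s)^{-3/4},\qquad k^{(j)}=O\big((1+s)^{1/4-j}\big).\tag{4}$$

The functions $x=k\cos\theta$ and $y=k\sin\theta$ are thus coordinates on the punctured plane, in which the origin lies at infinity. With $q=m/(kk')$,
$$d\gamma=q\,dx\,dy,\qquad u\cdot\nabla=S(x)\,q^{-1}\partial_y .$$
The flow lines are the vertical lines. For $x\ne0$, the time needed to reach the origin and the duration of the whole loop are
$$\tau=\frac1{S(x)}\int_y^\infty q\,dy',\qquad T(x)=\frac{T_0(x)}{S(x)},\quad\text{where }T_0(x)=\int_{\mathbb R}q\,dy .$$
The function $T_0$ is a positive probability density.

**Lemma 2.1.** *The function $\Phi=\sin\theta/(8+r^2)$ satisfies $u\cdot\nabla\Phi\ge2S\,(8+r^2)\ell$. Moreover $T_0\le1$, and $T_0'(x)<0$ for large $x>0$.*

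*Proof.* By (3),
$$u\cdot\nabla\Phi=S\Big(2(8+r^2)\ell\sin^2\theta+\frac{k'\cos^2\theta}{m(8+r^2)}\Big).$$
The first claim follows from $k'\ge r^2k/4$. For $S\equiv1$, the function $\Phi$ increases along the flow at rate at least $16$, while $|\Phi|\le1/8$. Hence $T_0\le1$. Finally $(\log q)'\to-2$ as $s\to\infty$ by (4). So $dq/dk<0$ for large $k$, which gives the last claim. $\square$

For a compact interval $I$, fix $s_0\ge1$ with $k(s_0)\ge2\max_I|x|$. The two ends of the strip $\{x\in I\}$ are the *channels*
$$\mathcal C^\pm=\{x\in I,\ s\ge s_0,\ \pm y>0\}.$$
The flow leaves the origin through $\mathcal C^-$ and returns through $\mathcal C^+$. On the channels we use the coordinates $(s,x)$, with partial derivatives $D_s,D_x$. There $|y|\asymp k$, $\partial_\theta=-yD_x$ and $\partial_s=D_s+(k'x/k)D_x$. Therefore
$$\begin{aligned}u\cdot\nabla f\,d\gamma&=\pm S\,D_sf\,ds\,dx,\\ \nabla f\cdot\nabla v\,d\gamma&=\varphi\big(|y|\,D_xf\,D_xv+|y|^{-1}\partial_sf\,\partial_sv\big)\,ds\,dx,\\ |\nabla v|^2\,d\gamma&\le C\big(k|D_xv|^2+k^{-1}|D_sv|^2\big)\,ds\,dx .\end{aligned}\tag{5}$$
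We also set
$$\Sigma(s)=\int_0^sk\,ds',\qquad J=\frac1{S(x)}\int_y^\infty|\nabla\tau|^2q\,dy',$$
so that $u\cdot\nabla J=-|\nabla\tau|^2$.

**Lemma 2.2.** *Let $0\notin I$. Then $\tau$ and $J$ are smooth on $\{x\in I\}$, and the following hold.*

*(a) On $\mathcal C^+$, the functions $\tau$, $J$ and their $(s,x)$-derivatives up to order two are $O(e^{-2s})$. Also $|A_0\tau|\,d\gamma\le Cke^{-2s}ds\,dx$.*

*(b) On $\mathcal C^-$, these derivatives of $\tau$ are bounded, $|A_0\tau|\,d\gamma\le Ck\,ds\,dx$, and $|D_sJ|+|D_xJ|\le C\Sigma$. If $T'\neq0$ on $I$, then also $J\ge\kappa\Sigma-C$.*

*Proof.* The function $t(s,x)=S(x)^{-1}\int_s^\infty m\,(k^2-x^2)^{-1/2}ds'$ and each of its derivatives are $O(e^{-2s})$. We have $\tau=t$ on $\mathcal C^+$ and $\tau=T(x)-t$ on $\mathcal C^-$. Since $mA_0=\partial_s\varphi\partial_s+\varphi\partial_\theta^2$, the claims on $\tau$ follow.

By (5),
$$\mp S\,D_sJ=\varphi\big(|y|(D_x\tau)^2+|y|^{-1}(\partial_s\tau)^2\big).$$
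The right side and its derivatives are $O(ke^{-4s})$ on $\mathcal C^+$ and $O(k)$ on $\mathcal C^-$. On $\mathcal C^-$ it equals $k\,(T'(x)^2/2\pi+o(1))$ as $s\to\infty$. Integration in $s$ gives the claims on $J$. $\square$

Along a flow line $q\,dy=-S\,d\tau$. Hence
$$Z(\lambda)=\int_{\mathbb R}T_0\int_0^1e^{\lambda tT}dt\,dx,\qquad \lambda Z(\lambda)=\int_{\mathbb R}(e^{\lambda T}-1)\,S\,dx .\tag{6}$$

**Proposition 1.** *The entire function $Z$ has at least one zero. It has none with $\operatorname{Re}\lambda\le0$, and finitely many in each strip $0\le\operatorname{Re}\lambda\le M$. In particular $0<\rho_*(S)<\infty$.*

*Proof.* As $\tau$ is bounded, $Z$ has exponential type. If it had no zero, it would equal $e^{a\lambda}$ by Hadamard's theorem, and $\tau$ would be constant, which it is not.

We have $Z(0)=1$. If $\operatorname{Re}\lambda\le0$ and $\lambda\ne0$, the last integrand in (6) has non-positive real part. This real part does not vanish almost everywhere, by Lemma 2.1.

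For large $R$ we have $S=1$ and $T'<0$ on $[R,3R]$. In the strip, (6) gives
$$\operatorname{Re}\big(\lambda Z(\lambda)\big)\le\Big|\int_R^{3R}e^{\lambda T}dx\Big|-2R+Me^{M\sup T}.$$
By integration by parts, the integral tends to zero uniformly as $|\operatorname{Im}\lambda|\to\infty$. Taking $R$ large shows that the zeros in the strip form a bounded set. $\square$

## 3. Construction of the diffusion

We now check that the singular drift defines an ordinary diffusion, and that solutions of the resolvent equation cannot concentrate at the origin or at infinity. Put
$$\varepsilon=1/c,\qquad B=\varepsilon A_{cu}=\varepsilon A_0+u\cdot\nabla,\qquad G(x)=\int_0^xS .$$
Then $\varphi u=\nabla^\perp G(x)$ and $|G(x)|\le Ck$. Let $\mathcal D$ be the space of bounded $f\in W^{2,2}_{\rm loc}(\mathbb R^2\setminus\{0\})$ for which $Bf$ is bounded.

**Proposition 2.** *Every $f\in\mathcal D$ belongs to $H^1(\gamma)$, and*
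$$\varepsilon\|\nabla f\|^2=-\operatorname{Re}\int\bar fBf\,d\gamma,\qquad\int Bf\,d\gamma=0.\tag{7}$$

*Proof.* By (3) and (4), the cutoffs $\chi_N=\chi(|s|/N)$ satisfy
$$\eta_N^2:=\int(1+G(x)^2\varphi^{-2})|\nabla\chi_N|^2d\gamma\le CN^{-1/2}.$$
Multiply $Bf$ by $\chi_N^2\bar f$ and integrate by parts. In the drift term, move the derivative off $G$. This gives
$$\Big|\varepsilon\|\chi_N\nabla f\|^2+\operatorname{Re}\int\chi_N^2\bar fBf\,d\gamma\Big|\le C(1+\varepsilon)\eta_N\|f\|_\infty\|\chi_N\nabla f\| .$$
Hence $\nabla f\in L^2(\gamma)$, the first identity holds, and $\chi_Nf\to f$ in $H^1(\gamma)$. The multiplier $\chi_N$ gives the second identity in the same way. $\square$

**Proposition 3.** *The diffusion on $\mathbb R^2\setminus\{0\}$ with generator $B$ does not explode and preserves $\gamma$. Its generator on $L^2(\gamma)$ has compact resolvent, and $\mathcal D$ is a core.*

*Proof.* Let $R_\alpha$, $\alpha>0$, be the resolvent of the diffusion killed at explosion. For bounded $g$, exhaustion by annuli and interior regularity give $R_\alpha g\in\mathcal D$ and $(\alpha-B)R_\alpha g=g$. By (7), $\alpha-B$ is injective on $\mathcal D$. Hence $\alpha R_\alpha1=1$, which excludes explosion, and $\mathcal D=R_\alpha L^\infty$.

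The second identity in (7) gives invariance of $\gamma$. We thus have a strongly continuous Markov contraction semigroup on $L^2(\gamma)$ with core $\mathcal D$. By the first identity, $R_\alpha$ maps $L^2(\gamma)$ boundedly into $H^1(\gamma)$, which embeds compactly in $L^2(\gamma)$. $\square$

Let $f\in\mathcal D$, and let $v\in H^1(\gamma)$ be bounded and vanish near the origin. Then
$$\int vBf\,d\gamma=-\int f\,u\cdot\nabla v\,d\gamma-\varepsilon\int\nabla f\cdot\nabla v\,d\gamma .\tag{8}$$
Taking $v=w\bar f$, with $w$ real, bounded, Lipschitz and zero near the origin, gives
$$\frac12\int|f|^2u\cdot\nabla w\,d\gamma+\varepsilon\int w|\nabla f|^2d\gamma=-\operatorname{Re}\int\bar f\,(wBf+\varepsilon\nabla f\cdot\nabla w)\,d\gamma .\tag{9}$$

**Proposition 4.** *Along a sequence $\varepsilon\to0$, let $h\in\mathcal D$ be real with $\|h\|+\|Bh\|\le C$. Then*
$$\lim_{N\to\infty}\limsup_{\varepsilon\to0}\int_{|s|>N}h^2\,d\gamma=0 .$$

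*Proof.* By (7), $\|\nabla h\|\le C\varepsilon^{-1/2}$. Let $L=\varepsilon^{-4/3}$, so that $k(L)/L\asymp\varepsilon$. Let $Q=\{0<s<L\}$, and let $\|\cdot\|_Q$ be the norm of $L^2(Q,ds\,d\theta)$. Denote by $h_0(s)$ the angular mean of $h$, and by $h_1$ the mean of $h_0$ over $(0,L)$. We first prove
$$\|h-h_1\|_Q\le C\varepsilon^{-1/2}.\tag{10}$$

The Poincaré inequality on the circle gives $\|h-h_0\|_Q\le C\varepsilon^{-1/2}$. Put
$$p(s)=k\int_0^{2\pi}S\sin^2\theta\,d\theta=\int_0^{2\pi}G(k\cos\theta)\cos\theta\,d\theta .$$
Then $p\asymp k$ and $|p'|\le Ck'$. For $\eta\in H^1_0(0,L)$ let $v=\eta(s)\sin\theta/p(s)$. By (3) and (4),
$$\int h_0\,u\cdot\nabla v\,d\gamma=\int_0^Lh_0\,\eta'\,ds,\qquad|m\,u\cdot\nabla v|\le C\big(|\eta'|+|\eta|/s\big).$$
Hardy's inequality $\|\eta/s\|_2\le2\|\eta'\|_2$ also gives $\|v\|\le C\|\eta'\|_2$ and
$$\|\nabla v\|\le C(\|\eta'\|_2+\|\eta/k\|_2)\le C\varepsilon^{-1}\|\eta'\|_2 .$$
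So (8) yields $|\int_0^Lh_0\eta'\,ds|\le C\varepsilon^{-1/2}\|\eta'\|_2$. The choice $\eta'=h_0-h_1$ proves (10).

Next apply (9) to $H=h-h_1$ and $w=\chi(2s/L)\Phi$. The term in which $u\cdot\nabla$ falls on the cutoff is at most $C\varepsilon\|H\|_Q^2\le C$ in modulus. Also $\|H\nabla w\|\le C(\|H\|+\|H\|_Q)$. Therefore
$$\int_{s\le L/2}H^2\,u\cdot\nabla\Phi\,d\gamma\le C(1+|h_1|).$$
By Lemma 2.1 the left side is at least $\kappa h_1^2-C$. Hence $h_1$ and the left side are bounded. Since $u\cdot\nabla\Phi\to\infty$ as $|s|\to\infty$, this settles the region $s\le L/2$.

Finally, the bounds on $\|h\|$ and $\|\nabla h\|$ give $\int h(s,\theta)^2d\theta\le C(1+s)/\varepsilon$ for $s\ge0$. So the region $s>L/2$ contributes at most $C\varepsilon^{-1}Le^{-L}$, which tends to zero. $\square$

## 4. Comparison with the flow

In this section we compare approximate eigenfunctions of $B$ with the solutions $be^{\lambda\tau}$ of the transport equation. We work along sequences $\varepsilon\to0$ and omit the index. Consider $\lambda\in\mathbb C$, $f\in\mathcal D\cap L^2_0$ and
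$$g=(B+\lambda)f .$$
We call the sequence *admissible* if $\|f\|$, $\|g\|$, $|\operatorname{Re}\lambda|$ and $\varepsilon|\lambda|^2$ are bounded. Then $\varepsilon\|\nabla f\|^2\le C$ by (7).

### 4.1. Mixing near the origin

Put $\sigma=\varepsilon\Sigma(s)$, so that $d\sigma=\varepsilon k\,ds$. Let $F(\sigma,x)$ be the function $f$ on $\{y>0\}$ in these coordinates. Any compact box in $(0,\infty)\times\mathbb R$ eventually lies in the domain of $F$, and $s\ge\kappa\varepsilon^{-4/5}$ on it. Let $b$ be the mean of $F$ over $[1,2]\times[0,1]$.

**Lemma 4.1.** *For an admissible sequence, $F-b\to0$ in $L^2_{\rm loc}((0,\infty)\times\mathbb R)$.*

*Proof.* Fix a box $[\sigma_1,\sigma_2]\times I$ containing $[1,2]\times[0,1]$. On it, $\varphi|y|/k\to1/2\pi$ uniformly. So (5) gives $\limsup\iint|F_x|^2d\sigma\,dx\le C$, with $C$ independent of the box.

Use (8) with $v=\eta(\sigma)\xi(x)$, where $\eta\in H_0^1(\sigma_1,\sigma_2)$ and $\xi\in C_c^\infty(I)$. We have $\|Bf\|\le C\varepsilon^{-1/2}$, while the $\gamma$-measure of the box decays faster than every power of $\varepsilon$. Also $|\partial_sv|/k\le C(\varepsilon|\eta'|+|\eta|/k)$. Hence (5) gives, uniformly in $\eta$,
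$$\iint\Big(SF\xi\eta'+\frac1{2\pi}F_x\xi'\eta\Big)d\sigma\,dx=o(1)\,\|\eta'\|_2 .$$
Thus $\sigma\mapsto\int SF\xi\,dx$ is the sum of a constant, a sequence bounded in $H^1$, and a sequence tending to zero in $L^2$.

Taking one $\xi$ with $\int S\xi=1$ and using the Poincaré inequality in $x$, we see that $F-b$ is bounded in $L^2$ of the box. Now let $\xi$ run through an orthonormal basis of $L^2(I,S\,dx)$ contained in $C_c^\infty(I)$. Each coefficient of $F-b$ is precompact in $L^2(\sigma_1,\sigma_2)$. The tails of the expansion are uniformly small, because $H^1(I)$ embeds compactly in $L^2(I)$. So $F-b$ is precompact in $L^2_{\rm loc}$.

Any limit $F^\infty$ solves $2\pi SF^\infty_\sigma+F^\infty_{xx}=0$, so it is smooth. Its derivative $E=F^\infty_x$ lies in $L^2((0,\infty)\times\mathbb R)$. For $\xi=\chi(|x|/R)$,
$$\frac d{d\sigma}\int\xi^2|E|^2dx=\frac1\pi\operatorname{Re}\int S^{-1}E_x\,(\xi^2\bar E)_x\,dx\ge-\frac C{R^2}\int|E|^2dx .$$
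The function $\int\xi^2|E|^2dx$ is integrable in $\sigma$, so its lower limit at infinity is zero. It is therefore at most $CR^{-2}$ everywhere. Letting $R\to\infty$ gives $E=0$. So $F^\infty$ is constant, and the constant is zero by the choice of $b$. $\square$

We transport this information along the flow lines. Let $0\notin I$, and let $U$ be smooth, bounded and supported in $\{x\in I\}$. Suppose that far out in $\mathcal C^+$, uniformly along the sequence, $U=\xi(x)(1+O(e^{-2s}))$ and $D_sU,D_xU$ are bounded. Suppose that in $\mathcal C^-$ the function $U$ and its first derivatives decay faster than exponentially in $s$.

For $\delta>0$, let $\chi_\delta=\chi(\sigma/\delta)$ on $\mathcal C^+$ and $\chi_\delta=1$ on the rest of the strip. Put
$$V=\chi_\delta U,\qquad v=Ve^{-\lambda\tau}.$$
Identity (8) extends to this $v$ by truncation, and $u\cdot\nabla v=\lambda v+e^{-\lambda\tau}u\cdot\nabla V$. On the support of $\nabla\chi_\delta$ we have $\lambda\tau\to0$ by Lemma 2.2(a). Evaluating the term containing $u\cdot\nabla\chi_\delta$ by Lemma 4.1, we obtain
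$$b\Big(\int S\xi\,dx+o(1)\Big)+o(1)=\int\big(fe^{-\lambda\tau}\chi_\delta\,u\cdot\nabla U+gv+\varepsilon\nabla f\cdot\nabla v\big)\,d\gamma .\tag{11}$$
Moreover, (5) gives
$$\varepsilon\int_{\mathcal C^+}|\nabla V|^2d\gamma\le C\delta+o(1),\tag{12}$$
with $C$ independent of $\delta$.

**Lemma 4.2.** *Consider an admissible sequence with $\lambda\to\lambda_0$ and $g\to g_0$ in $L^2(\gamma)$. Then $b$ is bounded, and each of its limit points $b_0$ satisfies*
$$b_0Z(\lambda_0)=\int g_0\Big(\int_0^{T-\tau}e^{\lambda_0t}dt\Big)d\gamma .$$

*Proof.* Take $U=\int_{-\infty}^y\vartheta(x,y')\,dy'$, with $\vartheta\in C_c^\infty(I\times\mathbb R)$ and $0\notin I$. Then $u\cdot\nabla U\,d\gamma=S\vartheta\,dx\,dy$. By (12) and Lemma 2.2(a), the last term in (11) is at most $C\sqrt\delta+o(1)$ in modulus. A nonzero $\vartheta\ge0$ shows that $b$ is bounded.

Pass to a subsequence with $b\to b_0$ and $f\to f_0$ weakly, and then let $\delta\to0$. Since $\vartheta$ is arbitrary, Fubini's theorem gives
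$$S\,(f_0e^{-\lambda_0\tau}-b_0)=-\int_y^\infty g_0e^{-\lambda_0\tau}q\,dy'\qquad\text{a.e.}$$
Multiply by $e^{\lambda_0\tau}q/S$ and integrate over $(x,y)$. The claim follows from $q\,dy=-S\,d\tau$ and $\int f_0\,d\gamma=0$. $\square$

### 4.2. Approximate eigenfunctions

In the next two lemmas we assume only that
$$\|f\|=1,\qquad\|g\|\to0,\qquad|\operatorname{Re}\lambda|\le M.\tag{13}$$
We have $(1-i\operatorname{Im}\lambda-B)f=(1+\operatorname{Re}\lambda)f-g$. Since the semigroup preserves positivity,
$$|f|\le h:=(1-B)^{-1}\big((1+M)|f|+|g|\big),\qquad\|h\|+\|Bh\|\le C.\tag{14}$$
By Proposition 4, there is a compact set $\Omega\subset\mathbb R^2\setminus\{0\}$ such that eventually $\int_\Omega|f|^2d\gamma\ge1/2$.

**Lemma 4.3.** *Under (13) the sequence is admissible, and $\liminf|b|>0$.*

*Proof.* Use (8) with $v=w\bar f$, where $w\in C_c^\infty(\mathbb R^2\setminus\{0\})$ is non-negative and equals $1$ on $\Omega$. Together with (7) this gives $|\lambda|\le C(1+\|\nabla f\|)\le C\varepsilon^{-1/2}$. So the sequence is admissible.

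Suppose that $b\to0$ along a subsequence. We choose three auxiliary objects:

- a smooth $\xi(x)$, equal to $1$ on $\Omega$, supported in a compact interval $I$ and positive in its interior;
- a smooth non-decreasing $\beta(y)$, zero near $-\infty$ and equal to $1$ on $\Omega\cup\{y\ge-1\}$;
- a number $\Lambda$ with $\Lambda\,u\cdot\nabla\Phi\ge M+1$.

Let $\sigma_0=\varepsilon\Sigma(s_0)$ and $t=(\sigma-\sigma_0)/\delta$. Put $\Gamma=e^t\chi(t)$ on $\mathcal C^+$ and $\Gamma=1$ elsewhere. The function
$$W=\xi(x)\beta(y)e^{\Lambda\Phi}\Gamma$$
is Lipschitz, uniformly bounded, and vanishes near the origin. By (9) with $w=W^2$ and Young's inequality,
$$\int|f|^2\big(W\,u\cdot\nabla W-MW^2-\varepsilon|\nabla W|^2\big)\,d\gamma\le o(1).$$

Outside $\mathcal C^+$, $W$ is a fixed Lipschitz function. On $\mathcal C^+$, (5) gives $\varepsilon|\nabla W|^2d\gamma\le C\,d\sigma\,dx$ for $\varepsilon\le\delta$, with $C$ independent of $\delta$. The region $1\le t\le2$ contributes $o(1)$, by Lemma 4.1 and $b\to0$. In the region $0\le t\le1$ we have $\partial_\sigma\Gamma=\Gamma/\delta$. Since $u\cdot\nabla\xi(x)=0$ and $u\cdot\nabla\beta(y)\ge0$, it follows that
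$$\int W^2|f|^2d\gamma+\int_{\sigma_0}^{\sigma_0+\delta}\!\!\int_I\Big(\frac\kappa\delta\xi^2-C\Big)|F|^2dx\,d\sigma\le o(1).$$

Let $\eta>0$. The embedding $H^1(I)\subset L^2(I)$ is compact and $\xi>0$ almost everywhere on $I$. So for small $\delta$, Ehrling's lemma gives
$$C\int_I|F|^2dx\le\eta\int_I|F_x|^2dx+\frac\kappa\delta\int_I\xi^2|F|^2dx .$$
By (5), $\iint_{\mathcal C^+}|F_x|^2d\sigma\,dx\le C$. Hence $\limsup\int W^2|f|^2d\gamma\le C\eta$. But eventually $W\ge e^{-\Lambda/8}$ on $\Omega$, which is a contradiction for small $\eta$. $\square$

It remains to exclude fast oscillations. These are damped because neighbouring loops have different durations and the total flux through the origin is infinite.

**Lemma 4.4.** *Under (13) the sequence $\lambda$ is bounded.*

*Proof.* Suppose that $|\lambda|\to\infty$ along a subsequence, and put $a=\varepsilon|\lambda|^2\le C$. Take $R$ so large that $S=1$ and $T'<0$ on $I=[R,3R]$. Choose $\xi\in C_c^\infty(I)$ with $0\le\xi\le1$ and $\int\xi\ge R$. We apply (11) with
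$$U=\xi(x)e^{-aJ},\qquad u\cdot\nabla U=a|\nabla\tau|^2U .$$
This is allowed by Lemma 2.2, which also gives
$$U+|D_sU|+|D_xU|\le Ce^{-\kappa a\Sigma}\qquad\text{on }\mathcal C^-.\tag{15}$$

Write $a|\nabla\tau|^2e^{-\lambda\tau}=-\varepsilon\bar\lambda\,\nabla\tau\cdot\nabla e^{-\lambda\tau}$ and integrate by parts. Since $\int gv\,d\gamma\to0$, the right side of (11) becomes $E_1+E_2+E_3+o(1)$, where
$$\begin{aligned}E_1&=\varepsilon(\bar\lambda-\lambda)\int v\,\nabla f\cdot\nabla\tau\,d\gamma,\\ E_2&=\varepsilon\int e^{-\lambda\tau}\nabla f\cdot\nabla V\,d\gamma,\\ E_3&=\varepsilon\bar\lambda\int fe^{-\lambda\tau}(\nabla V\cdot\nabla\tau+VA_0\tau)\,d\gamma .\end{aligned}$$

*The term $E_1$.* We have
$$a\int U^2|\nabla\tau|^2d\gamma=\frac12\int u\cdot\nabla(U^2)\,d\gamma=\frac12\int\xi^2dx\le R .$$
Since $|e^{-\lambda\tau}|$ and $\varepsilon\|\nabla f\|^2$ are bounded, $|E_1|\le C_1\sqrt R$, with $C_1$ independent of $R$ and $\delta$. The constants in the next two estimates may depend on $R$.

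*The term $E_2$.* By (5) and (15),
$$\varepsilon\int_{\mathcal C^-}|\nabla V|^2d\gamma\le C\varepsilon\int_0^\infty ke^{-2\kappa a\Sigma}ds\le C|\lambda|^{-2}.$$
The part of the strip between the channels is compact and contributes $O(\varepsilon)$. With (12) we get $|E_2|\le C\sqrt\delta+o(1)$.

*The term $E_3$.* Outside $\mathcal C^-$, Lemma 2.2(a) gives $|\nabla V\cdot\nabla\tau|+|VA_0\tau|\le Ck^2$, and $k^2\in L^2(\gamma)$. This part is thus $O(\varepsilon|\lambda|)=o(1)$. By (14), (15) and Lemma 2.2(b), the contribution of $\mathcal C^-$ is at most
$$\frac C{|\lambda|}\iint_{\mathcal C^-}h\,ak\,e^{-\kappa a\Sigma}\,ds\,dx .\tag{16}$$

To bound this integral, apply (8) to $h$ and $\tilde v=\tilde\xi(x)\beta(s)e^{-\kappa a\Sigma}$ on a slightly wider lower channel. Here $\tilde\xi,\beta\ge0$ are fixed cutoffs, with $\tilde\xi=1$ on $I$ and $\beta=1$ for large $s$. As above, $\varepsilon\|\nabla\tilde v\|^2\le C$. Hence
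$$\int h\,u\cdot\nabla\tilde v\,d\gamma=\iint hS\tilde\xi\,(\kappa ak\beta-\beta')\,e^{-\kappa a\Sigma}ds\,dx$$
is bounded. The region where $\beta\ne1$ is relatively compact in the punctured plane, so its contributions here and in (16) are controlled by $\|h\|$. The integral in (16) is therefore bounded, and $E_3\to0$.

Letting $\varepsilon\to0$ and then $\delta\to0$ in (11) gives $\limsup|b|\le C_1R^{-1/2}$. As $R$ is arbitrary, this contradicts Lemma 4.3. $\square$

## 5. Proof of the main results

The preceding lemmas combine into a resolvent bound which is uniform in the amplitude.

**Proposition 5.** *Let $Y\subset\mathbb C$ be closed, with bounded real parts, and suppose that $Z$ has no zero in $Y$. Then there are $C,\varepsilon_0>0$ such that $B+\lambda$ is invertible on $L^2_0$ and $\|(B+\lambda)^{-1}\|\le C$ for all $\lambda\in Y$ and $\varepsilon\le\varepsilon_0$.*

*Proof.* The resolvent is compact and $\mathcal D\cap L^2_0$ is a core. So if the claim fails, there is a sequence satisfying (13) with $\lambda\in Y$. By Lemma 4.4 we may assume $\lambda\to\lambda_0\in Y$. Lemmas 4.2 and 4.3 give $b_0Z(\lambda_0)=0$ with $b_0\ne0$, a contradiction. $\square$

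### 5.1. Proof of Theorem 1.1

Proposition 1 gives $0<\rho_*<\infty$. Let $0<\rho<\rho_*$, and apply Proposition 5 to $Y=\{-1\le\operatorname{Re}\lambda\le\rho\}$. By contractivity, the bound extends to $\operatorname{Re}\lambda\le-1$.

The Gearhart-Prüss theorem [7, Theorem V.1.11] states that a strongly continuous semigroup on a Hilbert space decays exponentially in norm if the resolvent of its generator exists and is bounded on the open right half-plane. Apply it to the Hilbert direct sum of the operators $B+\rho$ on $L_0^2$, over all $\varepsilon\le\varepsilon_0$. We obtain $\|e^{tB}\|\le Ke^{-\rho t}$ with one constant $K$. Since $P^{cu}_t=e^{ctB}$, this is the second assertion. It also gives $\liminf\rho_{cu}/c\ge\rho_*$.

For the reverse inequality, let $Z(\lambda_0)=0$. Take a small closed disc around $\lambda_0$ which contains no other zero. It suffices to show that this disc contains an eigenvalue of $-B$ on $L^2_0$ for all small $\varepsilon$.

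Suppose this fails along a sequence $\varepsilon\to0$. Proposition 5 on the boundary circle and the maximum principle then bound $(B+\lambda_0)^{-1}$ uniformly. Given $g_0\in L_0^2$, approximate $(B+\lambda_0)^{-1}g_0$ in the graph norm by elements of $\mathcal D\cap L_0^2$. This produces an admissible sequence with $\lambda=\lambda_0$ and $g\to g_0$. By Lemma 4.2,
$$\int g_0\Big(\int_0^{T-\tau}e^{\lambda_0t}dt\Big)d\gamma=0\qquad\text{for all }g_0\in L^2_0 .$$
This is impossible, because the inner integral is not constant along flow lines. $\square$

### 5.2. Proof of Theorem 1.2

Dickman's function $\mathsf d$ is the continuous solution of $t\,\mathsf d'(t)=-\mathsf d(t-1)$ for $t>1$, with $\mathsf d=1$ on $[0,1]$. We use the following classical facts (see [14, Chapter III.5]). The function $\mathsf d$ is positive, is smooth off the integers, and decays faster than every exponential. If $\alpha^{-1}=\int_0^\infty\mathsf d$, then
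$$Z_\infty(\lambda):=\alpha\int_0^\infty e^{\lambda t}\mathsf d(t)\,dt=\exp\Big(\int_0^1\frac{e^{\lambda t}-1}t\,dt\Big).$$
In particular $Z_\infty$ has no zeros.

Let $\nu=-\alpha\,\mathsf d'(t)\,dt$ on $(1,\infty)$. It has mass $\alpha$, the measure $t\,\nu(dt)$ is a probability, and
$$\lambda Z_\infty(\lambda)=\int(e^{\lambda t}-1)\,\nu(dt).$$
Let $\Theta:\mathbb R\to(1,\infty)$ be the increasing bijection carrying $T_0\,dx$ to $t\,\nu(dt)$. Then (6) holds for $Z_\infty$, with $T=\Theta$ and $S=T_0/\Theta$. By Lemma 2.1, $T_0/\Theta\le1$.

The function $T_0/\Theta$ is smooth on an open set $O$ with discrete complement. Choose $\zeta_j\in C_c^\infty(O)$ with $0\le\zeta_j\le1$, such that the sets $\{\zeta_j=1\}$ increase to $O$. Then
$$S_j=\zeta_j\,T_0/\Theta+1-\zeta_j$$
is a profile with $S_j\le1$. Its loop durations satisfy $T_j\le\Theta$, with equality where $\zeta_j=1$. Put $e_j=\int_{\zeta_j<1}T_0e^{R\Theta}dx$, which tends to zero. On the strip $0\le\operatorname{Re}\lambda\le R$, the two formulas in (6) give
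$$|Z_j-Z_\infty|\le2e_j,\qquad\operatorname{Re}(\lambda Z_j)\le\operatorname{Re}\int e^{\lambda t}\nu(dt)-\alpha+(R+2)e_j .$$

By the Riemann-Lebesgue lemma, there is $\omega_0$ such that $|\int e^{\lambda t}\nu(dt)|\le\alpha/2$ in the strip when $|\operatorname{Im}\lambda|\ge\omega_0$. For large $j$, the second inequality excludes zeros of $Z_j$ there. The first excludes them in the remaining compact rectangle. By Proposition 1, $\rho_*(S_j)>R$. $\square$

### 5.3. Proof of Corollary 1.3

Take a profile $S\le1$ with $\rho_*(S)>3R'$, where $R'$ will be fixed at the end. By Theorem 1.1 there is $t_1$ such that
$$\|P^{cu}_{t_1/c}\|\le\tfrac12e^{-2R't_1}$$
for all large $c$. Fix such a $c$ and put $t=t_1/c$. The fields
$$v_N=c\,\varphi^{-1}\nabla^\perp\big(\chi(|s|/N)\,G(x)\big),\qquad N\ge1,$$
are smooth, compactly supported and weighted divergence free. Since $S\le1$, we have $|v_N|\le Cc\,(\ell/r+r^7)$ with an absolute constant. So $\|v_N\|_{L^p(\gamma)}\le C_pc$, where $C_p$ depends only on $p$.

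The diffusions with drifts $v_N$ and $cu$ agree until they leave $\{|s|<N\}$. By Proposition 3, $P_t^{v_N}\to P_t^{cu}$ strongly.

Let $f_N\in L_0^2$ have norm one. The energy inequality provides $t_N\in[0,t]$ with $\|\nabla P^{v_N}_{t_N}f_N\|^2\le1/t$. So $P^{v_N}_{t_N}f_N$ is precompact in $L^2_0$. Since $\|P_{2t}^{v_N}f_N\|\le\|P_t^{v_N}P_{t_N}^{v_N}f_N\|$, strong convergence gives
$$\limsup_{N\to\infty}\|P^{v_N}_{2t}\|\le\|P_t^{cu}\| .$$
For large $N$ we thus have $\|P^{v_N}_{2t}\|\le e^{-2R't_1}$. The semigroup property yields
$$\|P^{v_N}_{t'}\|\le e^{2R't_1}e^{-R'ct'}\qquad\text{for all }t'\ge0 .$$
The choice $R'=C_pR$ and $c=M/C_p$ completes the proof. $\square$
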